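\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Convergence Theorem for Adaptively Iterative Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptively iterative thresholding (AIT) algorithms seek a sparse solution of $y=Ax$ by alternating a gradient step with a thresholding step that keeps at most $k$ components.
Zeng, Lin and Xu proved that, under a coherence condition, these algorithms capture the true support within an explicit number of iterations and afterwards converge at an explicit linear rate.
Their proof detects the nonzero components one at a time, through two nested inductions.
We give a short, self-contained proof of this theorem, with the same hypotheses and constants.
It rests on one observation: the total slowdown caused by an undetected component is bounded by a geometric series.
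Hence the final rate holds, up to a constant factor, from the first iteration on.
The resulting bound on the identification time is never larger than the original one, and has no term proportional to the sparsity level.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing \cite{Donoho06}, \cite{Candes06} asks for the recovery of a sparse vector $x^*\in\mathbf{R}^N$ from the data
\begin{equation}
y=Ax^*,
\label{Equation}
\end{equation}
where the matrix $A\in\mathbf{R}^{M\times N}$ has fewer rows than columns.
A search over all supports is too expensive, so one turns to greedy methods, to relaxations, or to iterative thresholding.
The last approach suits large problems, since an iteration costs little more than two matrix-vector products.

A natural way to choose the threshold is to let only the $k$ largest components survive each iteration.
This gives the adaptively iterative thresholding (AIT) algorithms.
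Blumensath and Davies \cite{BD} analyzed the hard thresholding version under the restricted isometry property, and Maleki \cite{Maleki} analyzed the hard and soft versions under a coherence condition.
Zeng, Lin and Xu \cite{ZLX} extended Maleki's analysis to a general class of thresholding functions, and allowed $k$ to exceed the true sparsity level.
Their theorem bounds the time needed to capture the support of $x^*$, and gives a linear rate $\rho$ from that time on.
The proofs in \cite{Maleki} and \cite{ZLX} go in stages, one for each nonzero component.
Wang et al.\ \cite{Wang} later gave a direct contraction argument, but in general it yields neither the rate $\rho$ nor the time bound of \cite{ZLX}.

In this paper, we prove the full theorem of \cite{ZLX} without stages.
We follow a single quantity, the largest error before thresholding.
An iteration multiplies it by at most $\rho$, apart from one additive term for each undetected component.
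A crude estimate of these terms shows that the error decays geometrically.
This decay makes their relative sizes summable, so that together they cost only a constant factor.

Section 2 describes the algorithms, section 3 states the theorem, and section 4 proves it.
Section 5 compares the proof with earlier ones and credits its ingredients, and section 6 concludes.

\section{Adaptively Iterative Thresholding Algorithms}

This section fixes the notation and recalls the algorithms of \cite{ZLX}.

\subsection{Notion and Notation}

The columns $A_1,\dots,A_N$ of $A$ are normalized so that $\|A_j\|_2=1$.
For $z\in\mathbf{R}^N$, we write $|z|_{[j]}$ for the $j$-th largest of the numbers $|z_1|,\dots,|z_N|$.
The vector $x^*$ in (\ref{Equation}) has $k^*\geq1$ nonzero components.
We label the indices so that its support is $I^*=\{1,\dots,k^*\}$ and $|x_1^*|=\|x^*\|_\infty$.
The largest integer not exceeding $u$ is $\lfloor u\rfloor$.

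\subsection{AIT Algorithms}

Fix an integer $k<N$, the specified sparsity level.
Starting from $x^{(0)}=0$, an AIT algorithm computes, for $t\geq1$,
\begin{equation}
z^{(t)}=x^{(t-1)}+A^T(y-Ax^{(t-1)}),\quad
\tau^{(t)}=|z^{(t)}|_{[k+1]},\quad
x_i^{(t)}=h_{\tau^{(t)}}(z_i^{(t)}).
\label{AIT}
\end{equation}
We assume only that, for some constant $0\leq c\leq1$, the thresholding function satisfies
\begin{equation}
h_\tau(u)=0\ \ \text{if } |u|\leq\tau,\qquad
|h_\tau(u)-u|\leq c\tau\ \ \text{if } |u|>\tau.
\label{Thresh}
\end{equation}
In \cite{ZLX}, $h_\tau$ vanishes on $[-\tau,\tau]$, is odd and monotone, and obeys $u-c\tau\leq h_\tau(u)\leq u$ for $u>\tau$.
Every such function satisfies (\ref{Thresh}) with the same $c$.
Examples are hard thresholding ($c=0$), half thresholding ($c=1/3$), and soft and SCAD thresholding ($c=1$).

Let $I^{(t)}$ be the support of $x^{(t)}$.
Since $c\leq1$, we have $h_\tau(u)\neq0$ whenever $|u|>\tau$.
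Thus, whether or not there are ties,
\begin{equation}
I^{(t)}=\{i:|z_i^{(t)}|>\tau^{(t)}\}\quad\text{and}\quad |I^{(t)}|\leq k.
\label{Support}
\end{equation}

\section{Convergence Analysis of AIT Algorithms}

The coherence of $A$ and the dynamic range\footnote{The displayed definition of $Dr$ in the arXiv version of \cite{ZLX} has a minimum in the numerator. This is a misprint: the proof there uses the ratio given here.} of $x^*$ are
$$
\mu=\max_{i\neq j}|\langle A_i,A_j\rangle|,\qquad
Dr=\frac{\max_{i\in I^*}|x_i^*|}{\min_{i\in I^*}|x_i^*|}.
$$
The rate in \cite{ZLX} is $\rho=(1+c)k\mu$, and the time bound is
\begin{equation}
T_{k^*}=k^*+(k^*-1)\log_\rho\frac{1-(3+c)k\mu}{(3+c)-(c^2+4c+3+2/Dr)k\mu}-\log_\rho Dr.
\label{T}
\end{equation}

{\bf Theorem 1} (Zeng, Lin and Xu \cite{ZLX}){\bf .}
Let $0<\mu<\frac{1}{(3+c)k^*}$ and $k^*\leq k<\frac{1}{(3+c)\mu}$.
Then $\rho<1/2$, and there is a positive integer $t^*\leq T_{k^*}$ such that, for all $t\geq t^*$,
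\begin{equation}
I^*\subset I^{(t)}
\quad\text{and}\quad
\|x^{(t)}-x^*\|_\infty\leq\frac{3+c}{2}\min_{i\in I^*}|x_i^*|\,\rho^{t-t^*+1}.
\label{Main}
\end{equation}

Our proof supplies a specific $t^*$.
Put
\begin{equation}
n=k^*-1,\qquad q=\rho+2n\mu,\qquad \gamma=\frac{2\mu}{\rho(1-q)},
\label{Constants}
\end{equation}
and note that $q<(3+c)k\mu<1$.
We take $t^*$ to be the least positive integer with
\begin{equation}
e^{n\gamma}\,Dr\,\rho^{t^*-1}\leq\frac{3+c}{2}.
\label{tstar}
\end{equation}
This can be much smaller than $T_{k^*}$.
In the example $k=k^*=9$, $\mu=1/40$, $Dr=10$ of \cite{ZLX}, the bound (\ref{T}) gives 20, 42 and 25 iterations for hard, soft and half thresholding, while (\ref{tstar}) gives 6, 11 and 7.
In general we have the following.

{\bf Corollary 1.}
Under the hypotheses of Theorem 1, (\ref{Main}) holds with
$$
t^*\leq 2+\frac{1}{\ln(1/\rho)}\left(\ln Dr+\frac{2}{1-(3+c)k\mu}\right).
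$$
If $k=k^*$, then $I^{(t)}=I^*$ for all $t\geq t^*$.

Indeed, the integer $1+\lceil(\ln Dr+n\gamma)/\ln(1/\rho)\rceil$ satisfies (\ref{tstar}), and $n\mu\leq\rho$ gives $n\gamma\leq2/(1-q)\leq2/(1-(3+c)k\mu)$.
The second claim follows from $|I^{(t)}|\leq k$.
So for fixed $c$, $k\mu$ and $Dr$, the identification time stays bounded as $k^*$ grows, whereas $T_{k^*}\geq k^*$.

\section{Proof of Theorem 1}

Assume the hypotheses of Theorem 1, and for $t\geq1$ let
$$
\varepsilon_t=\|z^{(t)}-x^*\|_\infty,\qquad J_t=I^*\setminus I^{(t)}.
$$
Thus $J_t$ consists of the true indices that are undetected at iteration $t$.
The first lemma describes one iteration.

{\bf Lemma 1.} For every $t\geq1$:

(i) $|x_i^{(t)}-x_i^*|\leq(1+c)\varepsilon_t$ if $i\in I^{(t)}$, and $|x_i^*|\leq2\varepsilon_t$ if $i\notin I^{(t)}$;

(ii) $\varepsilon_1\leq k\mu|x_1^*|$ and $\varepsilon_{t+1}\leq\rho\varepsilon_t+\mu\sum_{i\in J_t}|x_i^*|$.

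{\bf Proof.}
(i) At least $k+1>k^*$ indices $j$ satisfy $|z_j^{(t)}|\geq\tau^{(t)}$.
One of them has $x_j^*=0$, so $\tau^{(t)}\leq\varepsilon_t$.
By (\ref{Thresh}) and (\ref{Support}), $|x_i^{(t)}-z_i^{(t)}|\leq c\varepsilon_t$ for $i\in I^{(t)}$, and $|z_i^{(t)}|\leq\varepsilon_t$ for $i\notin I^{(t)}$.
Adding $|z_i^{(t)}-x_i^*|\leq\varepsilon_t$ gives both claims.

(ii) For $t\geq0$ we have $z^{(t+1)}-x^*=(\mathrm{Id}-A^TA)(x^{(t)}-x^*)$, and no entry of $\mathrm{Id}-A^TA$ exceeds $\mu$ in magnitude.
Hence $\varepsilon_{t+1}\leq\mu\|x^{(t)}-x^*\|_1$.
For $t=0$, this $l_1$-norm is at most $k|x_1^*|$.
For $t\geq1$, it is at most $k(1+c)\varepsilon_t+\sum_{i\in J_t}|x_i^*|$, by (i) and $|I^{(t)}|\leq k$.
\hfill$\Box$

The second lemma is the main step. It shows that the sums over $J_t$ do not affect the rate.

{\bf Lemma 2.} For every $t\geq1$, $\ \varepsilon_t\leq e^{n\gamma}\rho^{t-1}\varepsilon_1$.

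{\bf Proof.}
If $2\varepsilon_s<|x_1^*|$, then Lemma 1 gives
\begin{equation}
J_s\subset\{2,\dots,k^*\}\quad\text{and}\quad
\varepsilon_{s+1}\leq(\rho+2n\mu)\varepsilon_s=q\varepsilon_s.
\label{Crude}
\end{equation}
Since $2\varepsilon_1\leq2k\mu|x_1^*|<|x_1^*|$ and $q<1$, (\ref{Crude}) holds for all $s\geq1$ by induction.

Now fix $t$. We may assume that $\varepsilon_t>0$, and then $\varepsilon_s>0$ for all $s\leq t$.
Lemma 1(ii) and the inequality $1+u\leq e^u$ give
$$
\frac{\varepsilon_t}{\rho^{t-1}\varepsilon_1}
\leq\prod_{s=1}^{t-1}\Bigg(1+\frac{\mu}{\rho}\sum_{i\in J_s}\frac{|x_i^*|}{\varepsilon_s}\Bigg)
\leq\exp\Bigg(\frac{\mu}{\rho}\sum_{i=2}^{k^*}\ \sum_{s<t:\ i\in J_s}\frac{|x_i^*|}{\varepsilon_s}\Bigg).
$$
Consider an $i$ whose inner sum is not empty, and let $l$ be the last $s<t$ with $i\in J_s$.
By Lemma 1(i) and (\ref{Crude}),
$$
|x_i^*|\leq2\varepsilon_l\leq2q^{l-s}\varepsilon_s\quad\text{for } 1\leq s\leq l.
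$$
So each of the $n$ inner sums is at most $2/(1-q)$, and the exponent is at most $n\gamma$.
\hfill$\Box$

{\bf Proof of Theorem 1.}
First, $\rho<\frac{1+c}{3+c}\leq\frac12$.
Let $m=\min_{i\in I^*}|x_i^*|$, so that $\varepsilon_1\leq k\mu\,Dr\,m$.
For $t\geq t^*$, Lemma 2 and (\ref{tstar}) give
$$
\varepsilon_t\leq\frac{3+c}{2}\,k\mu\,m\,\rho^{t-t^*}<\frac m2 .
$$
By Lemma 1(i), $I^*\subset I^{(t)}$.
Hence $x^{(t)}-x^*$ vanishes outside $I^{(t)}$, and $\|x^{(t)}-x^*\|_\infty\leq(1+c)\varepsilon_t$.
This proves (\ref{Main}).

It remains to check that $t^*\leq T_{k^*}$.
If $k^*=1$, then $Dr=1$ and $t^*=1=T_{k^*}$.
Let $k^*\geq2$. Put $a=k\mu$ and $\delta=1-(3+c)a>0$.
The reciprocal of the fraction in (\ref{T}) is
$$
K=\frac{(3+c)(\delta+2a)-2a/Dr}{\delta}\geq\frac{3(\delta+a)}{\delta}.
$$
In particular $T_{k^*}\geq k^*$, and (\ref{T}) reads $K^n\,Dr\,\rho^{T_{k^*}-2}=\rho^{n-1}$.
Since $n\leq k-1$ and $k\geq2$, we have $k(1-q)\geq k(\delta+2\mu)\geq2(\delta+a)$.
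Also $1=\delta+(3+c)a\leq(1+c)(\delta+3a)$.
Therefore
$$
\gamma=\frac{2}{(1+c)k(1-q)}\leq\frac{\delta+3a}{\delta+a}=3-\frac{2\delta}{\delta+a}\leq3-\frac6K .
$$
As $e^{1-v}\leq1/v$ for $v>0$, we get $e^\gamma\leq e^2K/6\leq\frac32K$, and so
$$
e^{n\gamma}\,Dr\,\rho^{\lfloor T_{k^*}\rfloor-1}
\leq\Big(\frac32\Big)^nK^n\,Dr\,\rho^{T_{k^*}-2}
=\frac32\Big(\frac{3\rho}{2}\Big)^{n-1}\leq\frac{3+c}{2}.
$$
Thus the positive integer $\lfloor T_{k^*}\rfloor$ satisfies (\ref{tstar}), which gives $t^*\leq T_{k^*}$.
\hfill$\Box$

\section{Related Work}

We first discuss the earlier analyses of AIT algorithms, and then related arguments for other algorithms.
No result of these papers is assumed in section 4.

{\bf (i) On earlier analyses of AIT algorithms.}
The only other proof of the complete Theorem 1 that we know is the original one in \cite{ZLX}.
It follows the scheme that Maleki \cite{Maleki} introduced for hard and soft thresholding with $k=k^*$.
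An outer induction runs over the sorted components of $x^*$.
At each stage, an inner induction propagates two error bounds and shows that the detected indices stay detected.
A waiting time for the next index is then computed, one more iteration restores the induction hypothesis, and finally the waiting times are added up.
Lemma 2 replaces this whole scheme.
The one-step estimates of Lemma 1, on the other hand, are not new in substance.
The pigeonhole bound on the threshold, and the splitting of the error into detected and undetected parts, occur in \cite[Lemma 4.1]{Maleki} and \cite[Lemmas 1 and 3]{ZLX}.
Both papers also observe that the largest component is detected at once.

Wang et al.\ \cite{Wang} proved a global contraction, and (\ref{Crude}) is an estimate of the same kind.
Suppose that $k=k^*$ and that the thresholding function of \cite{ZLX} also satisfies $h_\tau(u)\leq u-c_2\tau$ for $u>\tau$, where $0\leq c_2\leq c$.
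For the iteration (\ref{AIT}), Theorem 3 of \cite{Wang} gives
$$
\|x^{(t)}-x^*\|_1\leq\big((3-c_2)k^*\mu\big)^t\|x^*\|_1
\quad\text{if } (3-c_2)k^*\mu<1.
$$
That theorem has a weaker coherence condition than Theorem 1, and it also covers noise and other step sizes.
Donato and Levinson \cite{DL} adapted it to structured sparsity.
However, its ratio exceeds $\rho$ except for soft thresholding, where $c=c_2=1$.
For hard thresholding it equals $3\rho$.
Whenever the ratio exceeds $\rho$, the identification time derived from it exceeds $T_{k^*}$ for large $Dr$.
The summation in Lemma 2 is the step that leads from such a contraction to Theorem 1.

{\bf (ii) On related arguments for other algorithms.}
Jiao, Jin and Lu \cite{JJL} gave a short coherence-based analysis of soft and hard thresholding with a prescribed geometric sequence of thresholds.
Their iterates stay supported inside $I^*$, which need not be true of (\ref{AIT}).

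The fact that summable relative perturbations preserve a linear rate is classical, being a discrete form of Gronwall's inequality.
In the same spirit, Vu and Raich \cite{VR} bound the extra iterations that a quadratic remainder causes in a fixed-point method.
Here the perturbation is not of higher order, since an undetected component can be as large as $2\varepsilon_t$.
Its summability becomes visible when the sum is taken one component at a time, backwards from the last iteration at which that component is undetected.
To our knowledge, this argument and the time bound of Corollary 1 are new for AIT algorithms.

\section{Conclusion}

We have derived the convergence theorem of Zeng, Lin and Xu from a one-step error inequality and a geometric series.
The proof keeps all the constants of the theorem and uses only the property (\ref{Thresh}) of the thresholding function.
It also shows that the rate $(1+c)k\mu$ governs the whole run of the algorithm, and that the support is captured in $\mathcal{O}(1+\ln Dr)$ iterations, whatever the sparsity level, as long as $(3+c)k\mu$ stays bounded away from 1.

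\end{document}
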